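# Shadow-queue Scheduling with Per-link FIFO Queues Can Be Unstable at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study link scheduling in multi-hop wireless networks that keep one FIFO queue per link. The FLQ-MWS scheme of Ji, Joo and Shroff runs MaxWeight on shadow queues, each fed at $1+\epsilon$ times the measured average arrival rate of its link. They proved it throughput-optimal when flows form no loops, and left the general case open. We show that in general it guarantees no positive fraction of the optimal throughput region. For every $\rho\in(0,1)$, we construct a network with Bernoulli arrivals and load at most $\rho$ in which, for every $\epsilon\in[0,1/\rho]$, the backlog grows linearly from the empty state with positive probability. The interference can be node-exclusive or a single collision domain. With general interference, the probability can be made arbitrarily close to one. The CSMA version of the scheme also fails at arbitrarily low load, under the time-scale separation assumption. In the other direction, FLQ-MWS is rate stable, with or without loops, if the shadow load is strictly feasible, $\epsilon>0$, and all routes have fewer than $3+2\epsilon$ hops.

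## I. Introduction

The back-pressure algorithm [1] is throughput-optimal in multi-hop wireless networks, but it needs a separate queue for every flow or destination. For fixed routes, Ji, Joo and Shroff [2] removed this requirement by letting each link measure its own traffic. A counter, called a shadow queue, is fed at $1+\epsilon$ times the link's average arrival rate so far, and links are scheduled according to these counters. The multi-hop problem then becomes a single-hop problem, which can be solved by MaxWeight or, without message exchange, by CSMA.

When packets with a smaller hop-count have priority, this approach is shown in [2] to be throughput-optimal. The simplest schemes, FLQ-MWS and FLQ-CSMA, use First-In First-Out (FIFO) queues and need no hop-count. For them, the guarantee in [2] requires that flows do not form loops. Simulations in [2] indicated full throughput in a network with a loop, and the performance of FLQ-MWS in general networks was posed as an open question.

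Later work showed that per-link queues are not an obstacle in themselves. The Proportional Scheduler is throughput-optimal with FIFO queues and arbitrary fixed routes [3], and so is queue-proportional rate allocation with random-order service [4]. Both use actual queue lengths, and neither analysis applies to measured rates. On the negative side, the closest result is that MaxWeight on actual queue lengths can be unstable in multi-hop networks [5]. That result does not cover FLQ-MWS, whose MaxWeight component sees only feasible single-hop traffic.

FIFO networks are also known to be unstable at low load with class-dependent service times [6] and in worst-case models [7], [8], and they can oscillate when the sources adapt their rates [9]. Here, however, packets have equal size and sources have constant rates. If each link were served at a fixed rate above its *true* load, the fluid model would be stable by Bramson's theorem on networks of Kelly type [10]. The question is whether the measured load can replace the true load.

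We make three contributions.

First, we show that it cannot, however large the safety factor. For every $K>1$, we construct a FIFO network in which the late start of one group of flows causes permanent congestion. This happens under *every* scheduler that activates each link at nearly $K$ times its measured rate.

Second, we deduce that FLQ-MWS can be unstable at arbitrarily low load, starting from empty queues and with Bernoulli arrivals. The same holds for FLQ-CSMA under the time-scale separation assumption of [2]. Thus the no-loop condition cannot be dropped from either result of [2], even if one settles for a small constant fraction of the throughput region. To our knowledge, no instability example was known for these schemes at any feasible load.

Finally, we show that loops alone do not cause a loss of throughput. If the shadow load is strictly feasible, $\epsilon>0$, and routes have fewer than $3+2\epsilon$ hops, then FLQ-MWS is rate stable.

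Section II gives the model, and Section III presents the construction. Sections IV and V treat FLQ-MWS and FLQ-CSMA, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We use the model of [2]. The network is a directed graph whose links have unit capacity and obey a symmetric interference relation. A schedule is a set of mutually non-interfering links. In the *node-exclusive* model, two links interfere when they share a node. In a *single collision domain*, all links interfere with each other.

Flow $s$ has arrival rate $\lambda_s$ and a fixed route that visits no node twice. The longest route has $L^{\max}$ hops. The optimal throughput region $\Lambda^*$ consists of the rate vectors whose link loads are dominated by a convex combination of schedules. The *load* is at most $\rho$ if $\lambda\in\rho\Lambda^*$.

Each link has one FIFO queue, and all queues start empty. In slot $t$, a schedule $M(t)$ is chosen, and each active link sends its head-of-line packet if it has one. Forwarded and exogenous packets then join their queues, with simultaneous arrivals ordered arbitrarily. Let $F_s(t)$ count the exogenous arrivals of flow $s$ up to slot $t$. Let $A_l(t)$, $D_l(t)$ and $S_l(t)$ count the arrivals, departures and activations of link $l$. We write $Q_l=A_l-D_l$ and $\|Q\|=\sum_lQ_l$.

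The shadow queues start at zero and evolve as
$$\hat Q_l(t)=\big(\hat Q_l(t-1)-M_l(t)\big)^++(1+\epsilon)\frac{A_l(t)}{t}.\tag{1}$$
We call $\hat Q_l(t-1)$ the *weight* of link $l$ in slot $t$. As in Algorithm 1 of [2], the value used for scheduling is the value that is then decremented.

**FLQ-MWS:** In each slot, choose a schedule of maximum total weight, breaking ties arbitrarily.

We say that the backlog *grows linearly* if $\liminf_{t\to\infty}\|Q(t)\|/t>0$. If this has positive probability, the network is not stable in the sense of [2]. The network is *rate stable* if $\|Q(t)\|/t\to0$ almost surely, which is a weaker requirement than positive recurrence.

## III. FIFO Networks That Track Measured Rates

In this section we ignore interference, and assume only that service follows the measured arrival rates.

### A. Network Structure

A *core* has integer parameters $r>N\ge2$ and real parameters $g,h>0$. It contains $N+3$ disjoint directed rings $R_n$, indexed modulo $N+3$. Each ring has $r$ nodes, indexed modulo $r$, and its link $j$ goes from node $j$ to node $j+1$. A flow crosses a ring *in class $i$* if it uses the $r-1$ links $i,i+1,\dots,i-2$.

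Flow $s$ has rate $\nu w_s$, where $\nu>0$ is a common scale and $w_s$ is the *size* of the flow. There are three kinds of flows.

1. For each $n$ and $i$, a *local flow* of size $g/r$ crosses $R_n$ in class $i$.
2. For each $i$, a *late flow* of size $h/r$ crosses $R_0$ in class $i$.
3. For each $n$ and $i$, a *long flow* of size $1/r$ crosses $R_n,R_{n+1},\dots,R_{n+N}$, starting in class $i$. If it crosses its $k$-th ring in class $j$, then it crosses the next ring in class $j+k$. It passes between the two rings over a link called a *connector*.

No route repeats a node. Since $r>N$, the endpoints of a connector determine $j$ and $k$, so each connector carries exactly one flow. Every class of every ring contains $N+1$ long flows. Hence the flows crossing $R_n$ have total size $w\triangleq N+1+g$ if $n\ne0$, and $w+h$ if $n=0$. This total is divided equally among the classes.

### B. Instability

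Fix $K>1$. Given an integer $T$, let $T_s=T$ for the late flows and $T_s=0$ for the others. A sample path of the core is *$(\delta,T)$-regular* if $T\ge1/\delta$ and, for all flows $s$, links $l$ and slots $t$,
$$\big|F_s(t)-\nu w_s(t-T_s)^+\big|\le\delta\nu(t+T),\tag{2}$$
$$\Big|S_l(t)-K\sum_{v=1}^t\frac{A_l(v)}{v}\Big|\le\delta\nu(t+T).\tag{3}$$
Nothing else is assumed about the scheduler.

***Proposition 1:*** For every $K>1$ and $N_0$, there exist a core with $N\ge N_0$ and a $\delta>0$ such that the following holds for all $\nu$ and $T$. On every $(\delta,T)$-regular path and for all large $t$, the long flows inject at least $(N+2)\nu t$ packets by slot $t$, and deliver at most $9\nu t$.

The proof is in Appendix A, and its outline is as follows.

A ring that has seen little traffic is slow, and by (3) its cumulative counts can grow only like $t^K$. If all its long flows now arrive in a burst, time must advance by a factor of order $N^{1/(K-1)}$ before the ring catches up. Traffic enters at every node and travels almost a full turn, so FIFO advances all packets together. Almost nothing leaves until the end of this period, and then a constant fraction of the traffic leaves abruptly.

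Meanwhile, the next ring has been starved and its measured rates have decayed. The new burst therefore finds it slow, and the process repeats around the cycle forever. The late flows create the first burst. The local flows keep the other rings fast enough to absorb the few packets that escape early.

*Remark:* A ring plays the role that repeated visits to one station play in [6]. Passing a backlog around a cycle of gadgets is familiar from adversarial constructions such as [7], and the draining argument for a ring is in the spirit of [11]. The new ingredient is that the rate measurements themselves make a ring hold its traffic and then release it.

## IV. Scheduling with FLQ-MWS

### A. Instability at Low Load

Our main result is the following.

***Proposition 2:*** Let $\rho,\zeta\in(0,1)$. In each case below, there is a network with independent Bernoulli arrivals and load at most $\rho$ for which the claim holds for every $\epsilon\in[0,1/\rho]$ and every tie-breaking rule.

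1. Under node-exclusive interference, and also in a single collision domain, the backlog under FLQ-MWS grows linearly with positive probability.
2. Under a suitable general interference relation, it grows linearly with probability at least $1-\zeta$.

In all these networks, $(1+\epsilon)\lambda\in\frac12\Lambda^*$.

The proof is in Appendix B. The difficulty is that MaxWeight gives a lightly loaded link far more service than its shadow queue requests, so this extra service must be determined. We add background links with single-hop traffic. A core link is then activated when its weight reaches the total weight of its background neighbors, which is nearly constant. This gives (3), with $K$ inversely proportional to the background rate and independent of $\epsilon$.

### B. Networks with Short Routes

The routes in Proposition 2 are long. The next result shows that some length is necessary.

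***Proposition 3:*** Suppose that $F_s(t)/t\to\lambda_s>0$ almost surely for every flow, that $\epsilon>0$, and that $(1+\epsilon)\lambda$ is strictly inside $\Lambda^*$. If $L^{\max}<3+2\epsilon$, then FLQ-MWS is rate stable.

In particular, routes of at most three hops lose no throughput, whatever loops they form. The proof, in Appendix C, bounds the delay at each link in terms of the upstream delays, as in [12], but measures delay in logarithmic time.

## V. Extension to CSMA-based Scheduling

FLQ-CSMA uses the shadow queues (1) and a non-decreasing unbounded function $\varphi$ with $\varphi(0)=0$, which we take to be the same at all links. We adopt the time-scale separation assumption of [2] in the following form: given the past, schedule $M$ is chosen in slot $t$ with probability proportional to $\exp\big(\sum_lM_l\,\varphi(\hat Q_l(t-1))\big)$.

***Proposition 4:*** Fix $\epsilon>0$, $\varphi$ and $\rho\in(0,1)$. Under time-scale separation, there is a single collision domain with independent Bernoulli arrivals and load at most $\rho$ in which the backlog under FLQ-CSMA grows linearly with positive probability.

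Here many nearly idle links absorb the spare slots, so that (3) holds with $K=1+\epsilon$. The details are in Appendix D.

## VI. Conclusion

Measured rates and FIFO queues together can destabilize a network at arbitrarily low load. Hence the hop-count priorities of [2] cannot simply be omitted when flows form loops. Our networks are very large, and the failure probabilities that we establish in part 1 of Proposition 2 and in Proposition 4 are very small. The results are therefore consistent with the simulations in [2]. It remains open to find the shortest route length at which FLQ-MWS fails, and to treat FLQ-CSMA without time-scale separation.

## Appendix A: Proof of Proposition 1

We first fix constants that depend only on $K$:
$$K_0=\frac{K+1}{2},\qquad p=\frac4{K-1},\qquad g=\frac{8K}{K-1}.$$
Choose $\theta>1$ and $\xi\in(0,1)$, and define $c$, so that
$$(g+3)(\theta^{4K}-1)\le\tfrac14,\qquad \xi^{K-1}<\theta^{K-1}-1,\qquad c=\tfrac14\xi(K\ln\theta)^2.\tag{4}$$
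Note that $K\ln\theta<1$. We will then choose $N$, $h$, $r$, a tolerance $\eta$, and $\delta$, in this order.

### A. Fluid Limits

Take a sequence of $(\delta,T)$-regular paths of one core with $\delta\to0$, where $\nu$ and $T$ may vary. For each path take a number $z\ge T$, and divide time by $z$ and packet counts by $\nu z$.

Each $A_l$ is at most the total number of exogenous arrivals. Hence (2) and (3) make the scaled arrival and departure counts of every flow at every link asymptotically Lipschitz. Along a subsequence, $T/z\to\tau\in[0,1]$ and these counts converge uniformly on compact intervals. The limits are Lipschitz, with a constant depending only on $K$ and the core.

We call the result a *fluid limit* and write it in lower case. A late flow injects $w_s(t-\tau)^+$ by time $t$, and every other flow injects $w_st$. By (3), for almost every $t>0$,
$$d_l'(t)\le Ka_l(t)/t,\quad\text{with equality if }q_l(t)>0.\tag{5}$$
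Statements about individual packets refer to paths far along the subsequence.

### B. A Single Ring

Consider a ring whose flows have total size $\mu$. Let $X_i$ and $Y_i$ count the class-$i$ packets that have entered and left it. In the fluid limit, put $x=\sum_ix_i$ and $y=\sum_iy_i$. We have $gt/r\le x_i(t)\le\mu t/r$.

A *move* is the passage of a packet from one link of the ring to the next, so a crossing consists of $r-2$ moves. Suppose that a packet moves to links $j+1,\dots,j+k$ in slots $v_1<\dots<v_k$. The packets of class $j+i$ that entered before slot $v_i$ stay ahead of it. Hence
$$\sum_{i=1}^kX_{j+i}(v_i-1)\le A_{j+k}(v_k).\tag{6}$$
Conversely, a packet that precedes it at link $j+i$ either preceded it at the previous link, or entered at link $j+i$ by slot $v_i$. So if it is at link $j$ after slot $v_0$ and at link $j+k$ after slot $v$, then
$$D_{j+k}(v)\le A_j(v_0)+\sum_{i=1}^kX_{j+i}(v_i).\tag{7}$$

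Link $j$ carries every class except $j+1$. Define
$$e_j=d_j+y_{j+1},\qquad m=\min_je_j.$$
The first lemma shows that $m$ describes all links of the ring. In it, $o(1)$ refers to $r\to\infty$ with $\mu$ fixed, uniformly over links, times and fluid limits.

***Lemma 5:*** For large $r$, the following hold.

1. $y\le m\le x$ and $m(t)\ge gt$. Moreover, $m=x$ exactly when the ring is empty.
2. $m'(t)\ge(K-o(1))m(t)/t$ at almost every time when the ring is non-empty.
3. Both $a_j(t)$ and $d_j(t)$ equal $(1+o(1))m(t)$.
4. $m(t)\le(1+o(1))\,m(v)\,(t/v)^{K+o(1)}$ for $0<v\le t$.

*Proof:* Counting class by class gives $y\le e_j\le e_j+q_j\le x$. This proves part 1, except for the bound $m\ge gt$. Conservation at node $j$ reads $a_j=x_j+d_{j-1}-y_{j+1}$, so
$$e_j+q_j=e_{j-1}+x_j-y_j\ge e_{j-1}.\tag{8}$$

If $y_{j+1}(t)>\mu v/r$, then some packet of class $j+1$ entered after time $v$ and left by time $t$. The packets counted in (6) for its $r-2$ moves precede it on link $j-1$ and continue to link $j$. Thus $a_j(t)\ge(r-2)gv/r$. It follows that $y_{j+1}\le\mu a_j/(g(r-2))$. Since $a_j+y_{j+1}\ge m$, we get $a_j\ge(1-o(1))m$.

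Suppose that the ring is non-empty. Then some $j$ with $e_j=m$ has $q_j>0$. Otherwise, by (8), the set of minimizers would be closed under $j\mapsto j-1$, and all links would be empty. At times of differentiability, (5) gives
$$m'=e_j'\ge Ka_j/t\ge\max\{Kg/r,\ (K-o(1))m/t\}.$$
This proves part 2, and also gives $m(t)\ge gt/r$ for all $t$.

While the ring is non-empty, $m(t)/t$ grows at least like $t^{K-1-o(1)}$. It also lies in $[g/r,\mu]$. Hence every maximal non-empty interval starts at some $v>0$, where $m(v)=x(v)\ge gv$. Therefore $m(t)\ge gt$ always, and $(t/v)^{K-1-o(1)}\le\mu/g$ throughout such an interval.

Finally, let $P=\max_jd_j$. We have $d_j\ge m-\mu t/r=(1-o(1))m$ and $a_j\le P+\mu t/r=(1+o(1))P$. By (5), $P'\le(K+o(1))P/t$. Also, $P\le m$ whenever the ring is empty. Part 2 and the bound on $t/v$ now give $P\le(1+o(1))m$ at all times. Parts 3 and 4 follow. ∎

We call a ring *tame* on an interval if $x'(t)\le K_0x(t)/t$ almost everywhere on it.

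***Lemma 6:*** For large $r$, the following hold.

1. A ring that is tame on $[v,H]$ is empty from time $v\,(x(v)/m(v))^p$ until $H$.
2. A connector with $a_l(t)=t/r$ on $[v,H]$ is empty from time $v+rq_l(v)/(K-1)$ until $H$. This time is at most $Kv/(K-1)$.
3. Every connector satisfies $d_l(\theta v)\ge(K\ln\theta)\,a_l(v)$.

*Proof:* We have $K-K_0=2/p$. By Lemma 5, the derivative of $\ln(x/m)$ is at most $-1/(pt)$ wherever this function is positive, which proves part 1. In part 2, $q_l'=-(K-1)/r$ while $q_l>0$. In part 3, either $d_l(\theta v)\ge a_l(v)$, or the queue is non-empty on $[v,\theta v]$ and we integrate (5). ∎

The next lemma says that a slow ring holds a burst and then releases it abruptly.

***Lemma 7:*** Let $B,C,G\ge1$ and $c'>0$. Let $\mu$ be large enough, and let $r$ be large enough given $\mu$. Suppose that $t_0>0$ and
$$x(t_0)\le Bt_0,\qquad x_i(\theta^4t_0)\ge c'\mu t_0/r\quad\text{for all }i.\tag{9}$$
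Then there is a time $t_+\ge Gt_0$ with the following properties. Let $H\in[t_0,t_+]$ satisfy
$$x_i(t)\ge(\mu-B)(t-Ct_0)/r\quad\text{for all }i\text{ and all }t\le H.\tag{10}$$

1. For $t\in[t_0,H]$, the output of any set of flows by time $t$ exceeds their input by time $t_0$ by at most $2B(\theta^{4K}-1)t_0+t/4$.
2. If $H=t_+$, the output of each flow by time $\theta^2t_+$ is at least its input by time $\xi t_+$.

*Proof:* Here asymptotic notation refers to $\mu\to\infty$. For each $\mu$, we take $r$ so large that the errors in Lemma 5 are $o(1)$ over time ratios of order $\mu^{1/(K-1)}$.

Put $t_1=\theta^4t_0$ and $W(t)=m(t_1)(t/t_1)^K$. Define $t_*$ and $t_+$ by
$$W(t_*)=(1-1/K)\mu t_*,\qquad t_+=t_*/\theta.$$
By Lemma 5, $gt_1\le m(t_1)=O(t_0)$. Hence $t_*/t_0=\Theta(\mu^{1/(K-1)})$, and $t_+\ge Gt_0$. On $[t_1,\theta t_*]$, Lemma 5 gives $a_j\le(1+o(1))W$. It also gives $d_j\ge(1-o(1))W$ for as long as the ring has been non-empty since $t_1$.

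For a given packet and time $v_0$, let $k(t)$ be the number of its moves in $(v_0,t]$. Let $\Phi(t)$ be the sum of the scaled times of these moves. Then
$$k(t)=\frac{\Phi(t)}t+\int_{v_0}^t\frac{\Phi(v)}{v^2}\,dv,\tag{11}$$
because each move contributes exactly one to the right side.

*Part 1.* Let $t_2=\mu^{1/(2K)}t_0$. By (6) and (9), a packet makes $O(rW(t_2)/(\mu t_0))=o(r)$ moves in $(t_1,t_2]$. On $[t_2,H]$, (10) gives $x_i(v)\ge(1-o(1))\mu v/r$. With $v_0=t_2$, (6) therefore gives $\Phi\le(1+o(1))rW/\mu$. By (11), for $t\le H$ a packet makes at most
$$r\big((t/t_*)^{K-1}+o(1)\big)$$
moves in $(t_1,t]$.

A packet that enters after $t_0$ and leaves by $t$ must make the rest of its $r-2$ moves in $(t_0,t_1]$. Let $\Delta=B(\theta^{4K}-1)$. By Lemma 5, the scaled number of all moves in that interval is at most
$$\sum_j\big(d_j(t_1)-d_j(t_0)\big)\le r(\Delta+o(1))t_0.$$
So the scaled number of such packets is at most
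$$\frac{(\Delta+o(1))\,t_0}{1-(t/t_*)^{K-1}-o(1)}.\tag{12}$$
Since $t\le t_*/\theta$, this is $O(t_0)$. If $(t/t_*)^{K-1}\le1/3$, it is at most $2\Delta t_0$. Otherwise $t/t_0\to\infty$, and it is at most $t/4$.

*Part 2.* On $[t_1,t_+]$, we have $y=O(t_0)$ by (12), while $x\ge c'\mu t_0$. So the ring is non-empty there. If it is empty at some time in $[t_+,\theta t_*]$, the claim is immediate.

Otherwise, put $v_0=\xi t_+\ge t_1$, and suppose that a packet stays in the ring throughout $[v_0,\theta t_*]$. By (7) and the bound $x_i(v)\le\mu v/r$,
$$\Phi(v)\ge\frac r\mu\big(W(v)-W(v_0)-o(W(t_*))\big)$$
on this interval. By (11) and (4), the packet makes at least
$$r\big(\theta^{K-1}-(\xi/\theta)^{K-1}-o(1)\big)>r$$
moves, which is impossible. ∎

### C. Passing the Backlog around the Cycle

Let $b_n(t)$ be the total arrivals by time $t$ to the connectors leaving $R_n$. We say that flow $s$ uses link $l$ *before $R_n$* if $l$ is on its route and neither $l$ nor any earlier link of the route belongs to $R_n$. A connector is before $R_n$ if its flow uses it before $R_n$.

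For $n\ne0$, there is a *wave at $R_n$ at time $t_0>0$* if $t_0\ge pK_0\tau$ and the following conditions hold.

- **(W1)** The connectors into $R_n$ have sent at most $2t_0$ in total by time $t_0$.
- **(W2)** If $s$ uses $l$ before $R_n$, then $l$ has sent at least $cw_st_0$ of flow $s$ by time $\theta^4t_0$.
- **(W3)** At time $t_0$, each ring other than $R_{n-2},R_{n-1},R_n$ holds at most $\eta t_0$. So does each connector before $R_n$, except possibly those leaving $R_{n-2}$ or $R_{n-1}$.

The wave is *strict* if these conditions hold with $3/2$, $2c$ and $0$ in place of $2$, $c$ and $\eta$. Let $n'=n+1$, except that $n'=1$ when $n=-1$. Thus waves skip $R_0$, which the late flows keep fast once they have started.

***Lemma 8:*** The parameters $N\ge N_0$, $h$, $r$ and $\eta>0$ can be chosen so that every fluid limit has the following properties.

1. If $\tau>0$, there is a strict wave at $R_1$ at some time.
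2. A wave at $R_n$ at time $t_0$ is followed by a strict wave at $R_{n'}$ at some time $t_+\ge2t_0$. Moreover, $b_n(t)\le4t$ on $[t_0,t_+]$.

*Proof:* The induction step below determines $N$, and the base case then determines $h$. We begin with two observations.

First, take $h\ge pKN$. By (5), ring $R_0$ satisfies $x'\le h+g+1+KN$. It also satisfies $x\ge h(t-\tau)+(g+1)t$. For $t\ge pK_0\tau$, this gives $K_0x/t\ge h+h/p+g+1$. Hence
$$R_0\text{ is tame on }[pK_0\tau,\infty).\tag{13}$$

Second, given $n$, list the following $2(N+2)$ *stages* in order: $R_{n+1}$, the connectors before $R_n$ that leave $R_{n+1}$, then $R_{n+2}$, and so on, ending with $R_{n-1}$ and the connectors that leave it. Suppose that $b_n(t)\le4t$ on $[v,H]$, where $v\ge pK_0\tau$ if $n\ne0$. We claim:

(∗) If all earlier stages are empty on $[v,H]$, then part 1 or part 2 of Lemma 6 applies to the next stage on $[v,H]$.

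Indeed, a long flow that has not crossed $R_n$ reaches this stage through empty queues, so its count is exactly $t/r$. This settles the connectors, and (13) settles $R_0$. At any other ring, the flows that have not crossed $R_n$ supply exactly $\alpha t$, for some $\alpha\ge g$. The remaining flows come over connectors whose arrivals total at most $b_n(t)$. By (5), their total rate is at most $4K=(K_0-1)g$. So $x'\le K_0\alpha\le K_0x/t$, which proves (∗).

In both cases below, we find a time $t_+\ge\max\{pK_0\tau,\,2\tau/\xi\}$ such that:

- **(a)** $b_n(t_+)\le t_+/2$;
- **(b)** all stages are empty on $[\xi t_+,t_+]$;
- **(c)** the conclusion of part 2 of Lemma 7 holds for $R_n$.

**Base Case:** Let $n=0$ and $t_0=\tau>0$, and take $h\ge w$. Ring $R_0$ has $\mu=w+h$. The late flows ensure (9) and (10) for every $H$, with $B=w$, $C=1$ and $c'=(\theta^4-1)/2$. Put
$$C_1=w\Big(\frac{K}{K-1}\Big(\frac wg\Big)^p\Big)^{N+2},\qquad G=\max\{C_1/\xi,\ 8w,\ pK_0\}.$$
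These constants do not depend on $h$, so Lemma 7 applies for large $h$ and $r$. It gives (c), and
$$b_0(t)\le2w\tau+t/4\quad\text{on }[\tau,t_+].$$
This implies (a), and also $b_0(t)\le4t$ on $[w\tau,t_+]$. Every ring other than $R_0$ has $x/m\le w/g$ by Lemma 5. Applying (∗) stage by stage shows that all stages are empty on $[C_1\tau,t_+]$, which gives (b).

**Induction Step:** Suppose that there is a wave at $R_n$ at time $t_0$. By (W1) and (W2), this ring satisfies (9) with $\mu=w$, $B=g+3$ and $c'=c$. Define
$$\psi(v)=\frac{K}{K-1}\,v\Big(\frac vc\Big)^p,\qquad C=\psi(\psi(\theta^4)),\qquad G=\max\{C/\xi,\ 14\}.$$
These constants depend only on $K$, so Lemma 7 applies for large $N$ and $r$. It provides a time $t_+$, which satisfies the required lower bound because $t_0\ge pK_0\tau\ge2\tau$.

By (W1), the long flows have brought at most $3t_0$ into $R_n$ by time $t_0$. Let $H$ be the largest time in $[t_0,t_+]$ such that $b_n(t)\le4t$ on $[t_0,H]$. We show that all stages are empty on $[Ct_0,H]$.

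Consider first the stages that precede $R_{n-2}$. By (W3) and Lipschitz continuity, each of them holds $O(\eta)t_0$ at any time $v=(1+O(\eta))t_0$. Here the implied constants depend only on $K$ and the core. For a ring, this gives $x(v)/m(v)=1+O(\eta)$, since $x-m\le x-y$ and $m(v)\ge gv$. By (∗) and induction, all these stages are empty from time $(1+O(\eta))t_0$ until $H$. Choose $\eta$ so that this time is at most $\theta^4t_0$.

Four stages remain. A route meets at most $N+1$ of the $N+3$ rings, so every flow crossing $R_{n-2}$ or $R_{n-1}$ does so before $R_n$. By (W2) and the bound $m\ge y$, these two rings satisfy $x(v)/m(v)\le v/(ct_0)$ for $v\ge\theta^4t_0$. Four more applications of (∗) show that all stages are empty on $[Ct_0,H]$.

It follows that $R_n$ has $x_i(t)=wt/r$ on $[Ct_0,H]$, so (10) holds. Part 1 of Lemma 7 and (4) give
$$b_n(t)\le\tfrac72t_0+\tfrac14t<4t\quad\text{on }[t_0,H].$$
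By continuity, $H=t_+$. Properties (a)–(c) follow.

**The Next Wave:** It remains to deduce from (a)–(c) that there is a strict wave at $R_{n'}$ at time $t_+$.

The traffic on the connectors into $R_{n'}$ is counted in $b_n$, except, when $n=-1$, for the long flows that start in $R_0$. Those flows have total size one. So (a) gives (W1) with the constant $3/2$.

Every ring and connector constrained by (W3) for $n'$ belongs to a stage for $n$. By (b), it is empty at time $t_+$.

For (W2), suppose that $s$ uses $l$ before $R_{n'}$. If it also does so before $R_n$, then by (b) link $l$ has sent at least $w_st_+/2$ of it by time $t_+$. Otherwise, $s$ crosses $R_n$. By (b) and (c), at least $\xi w_st_+/2$ of it has left $R_n$ by time $\theta^2t_+$. Between $R_n$ and $R_{n'}$, the flow meets at most two connectors and, if $n=-1$, the ring $R_0$. In that case $R_0$ is empty at time $t_+$, and it stays empty by (13) and Lemma 6. By part 3 of Lemma 6, link $l$ has sent at least
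$$(K\ln\theta)^2\,\xi w_st_+/2=2cw_st_+$$
of flow $s$ by time $\theta^4t_+$. ∎

### D. Return to Sample Paths

Define waves on a sample path by the same conditions, with counts divided by $\nu$ and with $T$ in place of $\tau$. We claim that if $\delta$ is small enough, every $(\delta,T)$-regular path has two properties:

1. It has a wave at $R_1$ at some time.
2. Every wave at $R_n$ at a time $t_0$ is followed by a wave at $R_{n'}$ at a time $t_+\ge2t_0$. Moreover, for $t\in[t_0,t_+]$, at most $5\nu t$ packets reach the connectors leaving $R_n$ by time $t$.

Suppose that the second property fails along a sequence with $\delta\to0$. We may assume that $n$ is constant. Take a fluid limit with $z=t_0$. The wave conditions are non-strict inequalities, so this limit has a wave at $R_n$ at time 1. Lemma 8 gives a strict wave at some time $t_+\ge2$, with $b_n(t)\le4t$ on $[1,t_+]$. By uniform convergence, the second property holds far along the subsequence, which is a contradiction. The first property follows in the same way, with $z=T$.

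Thus the intervals between successive waves cover all large times. Take also $\delta\le1/(2r(N+3))$. By (2), for $t\ge T$ the injections of any set of long flows are then within $\nu t$ of their nominal value. In particular, all long flows together inject at least $(N+2)\nu t$ packets.

In the interval that follows a wave at $R_n$, the long flows that use a connector leaving $R_n$ have delivered at most $5\nu t$ packets. The other long flows have total size 3, so they have delivered at most $4\nu t$. This proves Proposition 1. ∎

## Appendix B: Proof of Proposition 2

Let $K=4(1+1/\rho)$, and take the core and $\delta$ from Proposition 1 with $N_0=8$.

For a single collision domain, add one *background link* and put $k=1$. For the node-exclusive model, attach a pendant background link to every core node and put $k=2$. In both cases:

- background links do not interfere with each other;
- each core link interferes with exactly $k$ background links, called its neighbors;
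- two core links with a common neighbor interfere with each other.

Each background link carries a single-hop Bernoulli flow of rate $1/(kK)$. Put $\beta=(1+\epsilon)/(kK)$, so that $k\beta\le1/4$. Let $J$ be the number of links, and let $\bar w$ be the total size of the core flows. We will choose a small $\sigma\le1/(16J^2)$, and set $\nu=\sigma/(2kK\bar w)$. Time-sharing between the set of all background links and single core links shows that the load is at most $2/K$. This is at most $\rho$, and $(1+\epsilon)2/K\le1/2$.

Give the core flows independent Bernoulli arrivals of rates $\nu w_s$. For now, delay the arrival processes of the late flows by $T$ slots. We show that the probability of a $(\delta,T)$-regular path tends to one as $T\to\infty$.

By the strong law of large numbers, there is an almost surely finite $T_0$, not depending on $T$ or $\epsilon$, with the following properties. From slot $T_0$ on, every background shadow increment lies in $[(1-\sigma)\beta,(1+\sigma)\beta]$. Also, $A_l(t)/t\le2\nu\bar w$ at each core link, so its shadow increment is at most $\sigma\beta$. All weights at time $T_0$ are $O(T_0)$.

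After $T_0$, exchanging a core link with its neighbors in the schedule gives two facts.

(i) An active core link has weight at least $k(1-\sigma)\beta$.

(ii) If no core link is active, then all background links are active, and the weight of each core link is at most the total weight of its neighbors.

To bound the core weights from above, consider
$$V=\sum_{\text{background }l}\big(\hat Q_l-(1+\sigma)\beta\big)^++8J\sum_{\text{core }l}\hat Q_l.$$
The core increments add at most $8J^2\sigma\beta\le\beta/2$ to $V$ in each slot. There are three cases.

**Case 1):** A core link is active. By (i), $V$ changes by at most $2J\beta-4J\beta+\beta/2\le-\beta$.

**Case 2):** No core link is active, and some background weight exceeds 1. The corresponding term drops by at least $1-2\beta\ge2\beta$, and no background term grows. So $V$ again drops by at least $\beta$.

**Case 3):** No core link is active, and all background weights are at most 1. Then $V$ grows by at most $\beta/2$, and all background weights in the next slot are at most $(1+\sigma)\beta$.

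Call a slot *quiet* if both it and the previous slot are in Case 3. In a quiet slot, (ii) bounds every core weight by $k(1+\sigma)\beta$, so $V\le32J^2\beta$. Over $t$ consecutive slots that are not quiet, $V$ drops by at least $\beta(t/4-1)$. Hence the first quiet slot occurs by time $O(T_0)$, and later ones are $O(J^2)$ slots apart.

From then on, every core weight is at most $k\beta(1+O(J^2\sigma))$, which is less than 1 for small $\sigma$. Together with (i), this shows that each activation of a core link removes $k\beta(1+O(J^2\sigma))$ from its shadow queue. Summing (1) and using $k\beta=(1+\epsilon)/K$, we obtain
$$S_l(t)=\big(1+O(J^2\sigma)\big)K\sum_{v=1}^t\frac{A_l(v)}v+O(T_0).$$
The sum is at most $2\nu\bar wt+O(T_0)$. Choose $\sigma$ so small that the left side of (3) is at most $\delta\nu t+O(T_0)$. The implied constants do not depend on $T$, on $\epsilon\in[0,1/\rho]$, or on the tie-breaking rule.

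By the strong law, the left side of (2) is likewise at most $\delta\nu t$ plus a finite random variable that does not depend on $T$. Hence, for large $T$, the path is $(\delta,T)$-regular with probability at least $1-\zeta$. On that event, the backlog grows linearly by Proposition 1.

It remains to remove the artificial delay. For part 1, use ordinary Bernoulli arrivals, and condition on the late flows having no arrivals in the first $T$ slots. This event has positive probability, and the conditional law is the one just analyzed.

For part 2, prefix the route of each late flow with a private path of $T$ links that interfere with no other link. Such a link has positive weight in every slot after its first arrival, so MaxWeight always activates it. The path therefore delays each packet by exactly $T$ slots. It affects neither the scheduling of the other links nor the bound on the load. ∎

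## Appendix C: Proof of Proposition 3

Put $K=1+\epsilon$, and let $\lambda_l>0$ be the load of link $l$. Fix a sample path on which the arrival rates converge. The shadow increments are eventually dominated by a fixed vector strictly inside the convex hull of the schedules. Under MaxWeight, the one-slot change of $\sum_l\hat Q_l^2$ is then at most a constant minus a positive multiple of $\sum_l\hat Q_l$. So the shadow queues are bounded.

Scale time and counts by the same factor tending to infinity. Every subsequential limit is Lipschitz and satisfies $d_l'\ge Ka_l/t$ almost everywhere where $q_l>0$. It suffices to show that $q\equiv0$ in every such limit.

Let $\omega_l$ be the least $\omega\ge0$ such that $d_l(e^\omega t)\ge a_l(t)$ for all $t$. The argument for part 3 of Lemma 6 gives $\omega_l\le1/K$. By FIFO, the inequality defining $\omega_l$ also holds for each flow separately.

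Write $l\in s$ if $l$ is on the route of $s$, and $j<_sl$ if $j$ precedes $l$ on that route. By Jensen's inequality,
$$a_l(t)\ge t\sum_{s\ni l}\lambda_s\exp\Big(-\sum_{j<_sl}\omega_j\Big)\ge\lambda_lte^{-\Omega_l},\qquad \Omega_l\triangleq\sum_{s\ni l}\frac{\lambda_s}{\lambda_l}\sum_{j<_sl}\omega_j.$$
Whenever $d_l(t)<\lambda_lte^{-\Omega_l}$, the queue is non-empty and $d_l'\ge K\lambda_le^{-\Omega_l}$. Hence $d_l(t)\ge\lambda_lte^{-\Omega_l}$ for all $t$.

Let $t'=te^{\Omega_l/K}$, and suppose that $d_l(t')<a_l(t)$. Then the queue is non-empty on $[t,t']$, so
$$d_l(t')\ge d_l(t)(t'/t)^K\ge\lambda_lt\ge a_l(t),$$
which is a contradiction. Therefore $K\omega_l\le\Omega_l$. Multiplying by $\lambda_l\omega_l$ and summing over $l$ gives
$$K\sum_s\lambda_s\sum_{l\in s}\omega_l^2\le\sum_s\lambda_s\sum_{j<_sl}\omega_j\omega_l\le\frac{L^{\max}-1}2\sum_s\lambda_s\sum_{l\in s}\omega_l^2.$$
Since $K>(L^{\max}-1)/2$, every $\omega_l$ is zero. Thus $q\equiv0$. ∎

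## Appendix D: Proof of Proposition 4

Apply Proposition 1 with $K=1+\epsilon$ and $N_0=8$. Let $\rho'=\min\{\rho,1/(8K)\}$, and choose $\nu$ so that the loads of the core links sum to at most $\rho'/2$. Add $J'\ge4e^{\varphi(1)}/(\delta\nu)$ links, carrying single-hop Bernoulli flows of total rate $\rho'/2$. Let all links interfere with each other. The load is then at most $\rho$.

As in Appendix B, it suffices to delay the late flows by $T$ slots and to show that (3) holds with probability tending to one. After an almost surely finite time $T_0$ that does not depend on $T$, the total shadow increment is at most $1/4$ per slot.

Call an activation *full* if the link has weight at least 1. Given the past, a given link has an activation that is not full with probability at most $e^{\varphi(1)}/J'\le\delta\nu/4$. Since $\varphi$ is unbounded, there is also a constant $Q_B$ such that a full activation occurs with conditional probability at least $1/2$ whenever $\sum_l\hat Q_l>Q_B$.

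Consider the number of full activations and, for each link, the number of its other activations. Let $\sigma=\delta\nu/8$. By the Azuma–Hoeffding inequality and a union bound, with probability tending to one as $T\to\infty$, each of these counts stays within $\sigma(t+T)$ of its compensator for all $t$.

On this event, consider the time elapsed since the later of $T_0$ and the last slot with $\sum_l\hat Q_l\le Q_B$. Over this period, the compensator of the full activations grows faster than the shadow arrivals. Hence
$$\sum_l\hat Q_l(t)\le Q_B+O(T_0)+2\sigma(t+T).$$
By (1), the left side of (3) is at most $\hat Q_l(t)$ plus the number of activations of $l$ that are not full. It is therefore at most
$$\tfrac14\delta\nu t+3\sigma(t+T)+Q_B+O(T_0).$$
With probability tending to one, this is at most $\delta\nu(t+T)$ for all $t$. ∎
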